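\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\E{\mathbb{E}}
\def\EE{\mathbf{E}}
\def\F{\mathcal{F}}
\def\Proof{\noindent\textbf{Proof}\newline}

\title{\bf The overlap structure of the unperturbed analogical neural network at zero field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

{\small
\noindent{\bf Abstract.} We determine the limiting law of the overlaps in the Hopfield network with Gaussian patterns and no external field, at every positive load and every positive noise level. No perturbation is added to the Hamiltonian and no subsequence is extracted.

The overlaps among the neurons converge, up to independent signs of the replicas, to those of a Ruelle probability cascade. Its parameter is the minimizer, which we prove to be unique, in a recent variational formula for the pressure that we take as an input. The overlap among the Gaussian spins of the bipartite representation becomes an explicit function of the neural one.

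Barra and Guerra obtained two Ghirlanda-Guerra relations for the product of these overlaps, at almost every noise level. Our result gives the identities for any number of replicas and all jointly even functions of the two overlaps, with no exceptional noise level, together with ultrametricity of the absolute overlaps.
}

\section{Introduction}

The free energy of the Hopfield network \cite{hopfield} at high storage, first computed with replicas by Amit, Gutfreund and Sompolinsky \cite{ags}, has lately come under rigorous control. For Gaussian patterns (the analogical network) it is a special case of a formula for orthogonally invariant spin glasses \cite{oai}, and a second variational principle is announced in \cite{ccm}. The existence of the limit is the subject of \cite{bd}, and binary patterns are solved in \cite{binary}. Knowing the free energy does not by itself tell us how the equilibrium states are arranged.

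That question was addressed by Barra and Guerra \cite{bg}. They wrote the analogical network as a bipartite spin glass, with an overlap $q_{ab}$ for the neurons and an overlap $p_{ab}$ for a party of Gaussian spins. Their main theorem states that, in the thermodynamic limit and for almost every $\beta$,
\be\label{BG}
\begin{split}
\langle q_{12}p_{12}q_{23}p_{23}\rangle&=\tfrac12\langle q_{12}^2p_{12}^2\rangle+\tfrac12\langle q_{12}p_{12}\rangle^2,\\
\langle q_{12}p_{12}q_{34}p_{34}\rangle&=\tfrac13\langle q_{12}^2p_{12}^2\rangle+\tfrac23\langle q_{12}p_{12}\rangle^2 .
\end{split}
\ee
These are Ghirlanda-Guerra identities \cite{gg} for the single function $qp$. Panchenko's theorems on ultrametricity \cite{ultra} and synchronization \cite{multi} need them for all functions of the overlaps. The usual remedy is a small perturbation of the Hamiltonian, and this is how overlaps are treated in \cite{oai}. Such a perturbation preserves the pressure, but it may change the Boltzmann state. For the Sherrington-Kirkpatrick and mixed even $p$-spin models it was recently removed by Aronow and Lopatto \cite{al}. Their proof rests on interpolation bounds for coupled replicas, which do not directly apply to the non-convex covariance $qp$. We know of no corresponding result for the Hopfield network.

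The purpose of this paper is to find the whole limiting law of the two overlaps in the unperturbed analogical network, at zero field, for every load $\alpha>0$ and every $\beta>0$. Theorem \ref{main} shows that the variational problem of \cite{oai} has a unique minimizer $\zeta$ for this model, and that $(q_{ab})$ converges to the Ruelle cascade with parameter $\zeta$, up to independent signs of the replicas. It also shows that in the limit
\be\label{lockintro}
p_{ab}=\delta_{ab}+\mathrm{sgn}(q_{ab})\int_0^{|q_{ab}|}\frac{\beta\,dr}{\big(1-\beta\int_r^1\zeta([0,s])\,ds\big)^2}.
\ee
The Ghirlanda-Guerra identities then hold for all jointly even functions of $(q,p)$ and any number of replicas, and (\ref{BG}) holds at every $\beta$. The restriction to even functions is forced by the spin-flip symmetry. Apart from standard results, the proof relies on the pressure formula of the preprint \cite{oai}, which we state as Theorem \ref{pressure} and do not reprove.

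We work with the overlaps $N^{-1}\sigma^a\cdot f(J)\sigma^b$, where $J$ is the synaptic matrix. Integration by parts and the pressure formula give their second moments. The neurons with a very large local field reveal their signs, and this gives their first absolute moments. These two sets of moments determine the law.

Several ingredients have precedents. Spectral overlaps and their quadratic identities appear in \cite{oai}, where the identities are solved for perturbed states; Corollary \ref{perturbed} is the analogue of that step. The underlying algebra is that of hierarchical matrices \cite{mp}. Deducing self-averaging from differentiability of the pressure follows \cite{pgg}. Integration by parts against steep functions of a cavity field is used in \cite{al}, there after the law of the field has been identified; here we never need that law. Finally, we use the classical fact that $L^1$ isometries preserve disjointness \cite{lamperti}.

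Section 2 defines the model and states the results that we quote. Section 3 concerns the internal energy and the spectral overlaps, and Section 4 the large local fields. The constraints and the limiting law are proved in Section 5, and Section 6 is a summary.

\section{Definition of the model and of its order parameters}

The network has $N$ neurons $\sigma_i=\pm1$ and stores $k$ patterns with independent standard Gaussian entries $\xi_i^\mu$. We assume $k/N\to\alpha\in(0,\infty)$ and fix $\beta\in(0,\infty)$. Let $W$ be the $N\times k$ matrix with entries $\xi_i^\mu/\sqrt N$, and let $J=WW^T$. As in \cite{bg}, the Boltzmann state $\omega$ is the probability measure on $\{-1,1\}^N\times\mathbb R^k$ with density proportional to
\be
\exp\big(\sqrt\beta\,\sigma\cdot Wz-|z|^2/2\big).
\ee
The marginal of $\sigma$ has weights $e^{H(\sigma)}$, with $H(\sigma)=\frac\beta2\,\sigma\cdot J\sigma$. Given $\sigma$, the vector $z-\sqrt\beta\,W^T\sigma$ is standard Gaussian. Given $z$, the neurons are independent and feel the fields $\sqrt\beta\,Wz$. Replicas $(\sigma^a,z^a)$ are independent samples from $\omega$. We write $\E$ for the average over the disorder and $\langle\cdot\rangle$ for the average over both replicas and disorder.

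For $u,v\in\mathbb R^N$ put $(u,v)=N^{-1}\sum_iu_iv_i$ and $\overline u=N^{-1}\sum_iu_i$. Functions of vectors are taken coordinatewise, and $y_\pm=\max(\pm y,0)$. The order parameters are
\be
q_{ab}=(\sigma^a,\sigma^b),\qquad p_{ab}=\frac1k\,z^a\cdot z^b,\qquad R^f_{ab}=(\sigma^a,f(J)\sigma^b),
\ee
where $f=f(\lambda)$ is a polynomial. We call $R^f$ a spectral overlap. The conditional law of $z$ shows that, with all moments,
\be\label{pR}
p_{ab}-\delta_{ab}-\frac\beta\alpha R^\lambda_{ab}\to0 .
\ee

We use the following facts on $J$ \cite{bs}. Its law is orthogonally invariant, and each moment of the operator norm $\|W\|$ is bounded in $N$. Its spectral distribution converges almost surely to the Marchenko-Pastur law $\nu$, and its extreme eigenvalues converge to the edges of the support of $\nu$. The upper edge is $\lambda_+=(1+\sqrt\alpha)^2$. With $x_c=1/(1+\sqrt\alpha)$, we have
\be\label{MP}
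\int\frac{\nu(d\lambda)}{B(x)-\lambda}=x\quad(0<x\le x_c),\qquad B(x)=\frac1x+\frac{\alpha}{1-x},
\ee
and $B(x_c)=\lambda_+$, $B'(x_c)=0$.

\bigskip

We now state the pressure formula. For a probability measure $\zeta$ on $[0,1]$, with quantile function $\zeta^{-1}$, put
$$
D_\zeta(r)=\int_r^1\zeta([0,s])\,ds,\qquad S(\zeta)=\sup_h\Big\{I(h)+\frac12\int_0^1\zeta^{-1}(s)h(s)\,ds\Big\}.
$$
Here $h$ runs over step functions with values $0\le h_0\le\dots\le h_{K-1}$ on intervals $[m_i,m_{i+1})$, where $0=m_0<\dots<m_K=1$. To define $I(h)$, set $h_{-1}=0$, $\varphi_{K-1}=\ln\cosh$ and
$$
\varphi_{i-1}(y)=m_i^{-1}\ln\E\exp\big(m_i\varphi_i(y+\sqrt{h_i-h_{i-1}}\,\gamma)\big),
$$
with $\gamma$ standard Gaussian and a plain expectation when $m_i=0$. Then $I(h)=\varphi_{-1}(0)-h_{K-1}/2$.

For a compactly supported law $\varrho$ and $x>0$, let $B_\varrho(x)$ be the solution $B>\max\mathrm{supp}\,\varrho$ of $\int(B-\lambda)^{-1}d\varrho=x$. If there is none, let $B_\varrho(x)=\max\mathrm{supp}\,\varrho$. Put $\mathcal R_\varrho(x)=B_\varrho(x)-1/x$ and $\mathcal R_\varrho(0)=\int\lambda\,d\varrho$.

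\begin{theorem}[main theorem of \cite{oai}]\label{pressure}
Let $\Lambda_N$ be deterministic diagonal matrices whose spectral distributions converge to a compactly supported law $\varrho$, and whose extreme eigenvalues converge to the edges of its support. Let $O_N$ be Haar orthogonal. Then, almost surely,
$$
\frac1N\ln\Big(2^{-N}\sum_\sigma e^{\frac12\sigma\cdot O_N^T\Lambda_NO_N\sigma}\Big)\to\inf_\zeta\Big\{S(\zeta)+\frac12\int_0^1\mathcal R_\varrho(D_\zeta(r))\,dr\Big\}.
$$
\end{theorem}

For our network the functional is
\be\label{functional}
\mathcal P(\zeta)=S(\zeta)+\frac\beta2\int_0^1\mathcal R_\nu(\beta D_\zeta(r))\,dr,
\ee
where $\mathcal R_\nu(x)$ equals $\alpha/(1-x)$ for $x\le x_c$ and $\lambda_+-1/x$ for $x\ge x_c$. It is a supremum of weakly continuous functions on a compact space, so it has a minimizer. We fix one, $\zeta^\circ$, and put
$$
r_c=\min\{r\ge0:\beta D_{\zeta^\circ}(r)\le x_c\}.
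$$
From now on $\zeta$ denotes the image of $\zeta^\circ$ under $q\mapsto q\vee r_c$, and
\be\label{zeta}
m(r)=\zeta([0,r]),\qquad D=D_\zeta=\min(D_{\zeta^\circ},x_c/\beta).
\ee
The truncation is provisional: in Section 5 we prove that $r_c=0$.

Let $\mathcal C$ be the space of $F\in C^1[0,x_c]$ with $F(0)=0$, normed by $\sup|F'|$. For $F\in\mathcal C$ let $U_F$ be the odd function on $[-1,1]$ given by
\be
U_F(q)=\beta\int_0^qF'(\beta D(r))\,dr\qquad(q\ge0).
\ee
Since $F(\beta D(r))=\int_r^1U_F'(s)m(s)\,ds$, the product rule gives
\be\label{Uprod}
U_{FG}(q)=\int_0^1\!\!\int_0^1U_F'(r)U_G'(s)\,m(r\vee s)\,1_{\{r\wedge s<q\}}\,dr\,ds\qquad(q\ge0).
\ee
As $1-m(r)=\zeta((r,1])$, it follows that
\be\label{Ucov}
U_F(1)U_G(1)-U_{FG}(1)=\int U_FU_G\,d\zeta .
\ee

\bigskip

A symmetric array $(Q_{ab})$, with $Q_{ab}$ measurable with respect to $\F_n$ for $a,b\le n$, satisfies the Ghirlanda-Guerra identities relative to the filtration $(\F_n)$ if
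\be\label{GG}
\mathrm{Law}(Q_{1,n+1}\mid\F_n)=\frac1n\mathrm{Law}(Q_{12})+\frac1n\sum_{l=2}^n\delta_{Q_{1l}}\qquad(n\ge2).
\ee
The next theorem collects Talagrand's positivity principle, Panchenko's ultrametricity theorem and the characterization of the cascades.

\begin{theorem}[\cite{ultra}, and Chapter 2 of \cite{book}]\label{structure}
Let $Q$ be a positive semidefinite array with unit diagonal, whose law is invariant under permutations of the replicas and which satisfies (\ref{GG}). Then $Q_{12}\ge0$ and $Q_{12}\ge Q_{13}\wedge Q_{23}$ almost surely. The law of $Q$ is determined by that of $Q_{12}$, and is the law of the overlap array of the Ruelle probability cascade with parameter $\mathrm{Law}(Q_{12})$.
\end{theorem}

Although the final result concerns $\omega$ itself, the proof compares it with nearby states. A function $\Phi=\Phi_N(W;\sigma^1,\dots,\sigma^n)$ is called \emph{regular} if it is $C^1$ in $W$ and, uniformly in $N$ and in the neurons,
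\be\label{regular}
|\Phi|\le C(1+\|W\|)^C,\qquad|d\Phi[V]|\le C(1+\|W\|)^C\|V\| ,
\ee
where $d\Phi[V]$ is the derivative in the direction of the matrix $V$. Spectral overlaps are regular. So are the averages $\overline{\psi(f(J)\sigma^a,\sigma^1,\dots,\sigma^n)}$, when $\psi$ has a bounded continuous derivative in its first argument. Regularity is preserved by sums, by products and by smooth functions with bounded derivatives.

A sequence of states $\omega'$ on $\{-1,1\}^N$ is \emph{admissible} if it has weights $e^{H'}$, with
\be\label{admissible}
H'(\sigma)=H(\sigma)+\epsilon_NN\,\Theta(W;\sigma)+\Gamma_N(\sigma).
\ee
Here $\epsilon_N\to0$, $\Theta$ is regular, and $\Gamma_N$ is a random function independent of $W$ with $\E\max_\sigma|\Gamma_N|=o(N)$. The corresponding average is $\langle\cdot\rangle'$. The marginal of $\omega$ on the neurons is admissible. With $\Delta_N=\max_\sigma|H'-H|$ we have
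\be\label{compare}
\omega'\le e^{2\Delta_N}\omega,\qquad\E\Delta_N=o(N).
\ee
An \emph{admissible limit} is a subsequential limit in law of the family $(R^f_{ab})$ under $\langle\cdot\rangle'$. In such a limit each $R^f$ is bounded. We write $\EE$ for the expectation and $\F_n$ for the $\sigma$-field generated by all the $R^f_{ab}$ with $a,b\le n$.

\section{Properties of the energy and of the spectral overlaps}

In this section we show that the diagonal entries $R^f_{11}$, among them the internal energy, self-average at every $\beta$. We then compute the second moments of the other entries.

We begin with some algebra. Put $w=x/(1-x)$, and let $\mathcal E_0$ be the space of polynomials in $w$ without constant term. For polynomials $f,g$ define
$$
f^\flat(\lambda)=\int\frac{f(\lambda)-f(s)}{\lambda-s}\,\nu(ds),\qquad g^\sharp=(\lambda+1-\alpha)g-(\lambda g)^\flat,
$$
and, with $B=B(x)$,
\be\label{hat}
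\widehat f(x)=\int\frac{f(\lambda)}{B-\lambda}\,\nu(d\lambda)=xf(B)-f^\flat(B).
\ee

\begin{lemma}\label{poly}
The map $f\mapsto\widehat f$ is injective, sends $1$ to $x$ and $\lambda$ to $\alpha w$, and sends the polynomials vanishing at zero onto $\mathcal E_0$. Moreover
$$
\widehat f\,'(x_c)=f(\lambda_+),\qquad \widehat f\cdot\widehat{\lambda g}=\big(fg^\sharp-\lambda gf^\flat\big)^{\wedge},\qquad(g^\sharp)^\flat=g .
$$
\end{lemma}
\Proof
The images of $1$ and $\lambda$ are read off from (\ref{hat}). We have $\widehat{\lambda f}=B\widehat f-\int f\,d\nu$, $B=1+\alpha+\alpha w+1/w$, and $\widehat f(0+)=0$. By induction the image of $\lambda^j$, $j\ge1$, is an element of $\mathcal E_0$ of degree $j$. Since $x\notin\mathcal E_0$, the first sentence follows. The value of $\widehat f\,'(x_c)$ follows from (\ref{hat}) and $B'(x_c)=0$.

From (\ref{MP}) we get $Bx^2=(B+1-\alpha)x-1$. Hence
$$
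\widehat f\cdot\widehat{\lambda g}=x\,\big(fg^\sharp-\lambda gf^\flat\big)(B)-\big(fg-f^\flat(\lambda g)^\flat\big)(B).
$$
This differs from $(fg^\sharp-\lambda gf^\flat)^\wedge$ by a polynomial in $B$. That polynomial tends to zero as $B\to\infty$, so it vanishes. For $f=1$ its vanishing says that $(g^\sharp)^\flat=g$. $\Box$

\begin{theorem}\label{diagonal}
In every admissible limit, $\beta R^f_{aa}=U_{\widehat f}\,(1)$ for every polynomial $f$.
\end{theorem}
\Proof
For small $|t|$ the map $\lambda\mapsto\lambda+tf(\lambda)$ is increasing on $[0,\lambda_++1]$. Let $\nu_t$ be the image of $\nu$; its upper edge is $e_t=\lambda_++tf(\lambda_+)$. The definition gives $|\mathcal R_{\nu_t}-\mathcal R_\nu|\le C|t|$. We claim that
\be\label{dR}
\frac{d}{dt}\mathcal R_{\nu_t}(x)\Big|_{t=0}=\widehat f\,'(x\wedge x_c)\qquad(x\ge0).
\ee
At $x=0$ both sides equal $\int f\,d\nu$. For $0<x<x_c$, implicit differentiation shows that both equal $\int f(B-\lambda)^{-2}d\nu/\int(B-\lambda)^{-2}d\nu$. For $x\ge x_c$, fix $\eta>0$. If $t\neq0$ is small, then
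$$
\int\frac{\nu(d\lambda)}{e_t+\eta|t|-\lambda-tf(\lambda)}\le\frac1{1-C|t|}\int\frac{\nu(d\lambda)}{\lambda_++\eta|t|-\lambda}\le\frac{x_c-c\sqrt{\eta|t|}}{1-C|t|}<x_c ,
$$
where the square root comes from $B'(x_c)=0$. Thus $e_t\le B_{\nu_t}(x)\le e_t+\eta|t|$. The derivative is therefore $f(\lambda_+)$, and (\ref{dR}) is proved.

Condition on the eigenvalues of $J$ and apply Theorem \ref{pressure} to $\beta J$ and to $\beta(J+tf(J))$. For the second matrix use $\zeta^\circ$ as a trial measure. By (\ref{zeta}), (\ref{dR}) and dominated convergence,
$$
\lim_N\frac1N\ln\omega\big(e^{tN\beta R^f_{11}/2}\big)\le\frac t2\,U_{\widehat f}\,(1)+o(t),
$$
where the limit is in probability and $t$ has either sign. By Markov's inequality, for every $\eta>0$ there is $c>0$ such that $\omega(|\beta R^f_{11}-U_{\widehat f}\,(1)|>\eta)\le e^{-cN}$ with probability tending to one. We conclude with (\ref{compare}). $\Box$

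\bigskip

All our integrations by parts in the patterns are cases of the next formula.

\begin{lemma}\label{parts}
Let $f,g$ be polynomials, let $a,b\le n$, and put $y=f(J)\sigma^a$. Let $v_i=\psi(y_i,\sigma_i^1,\dots,\sigma_i^n)$, where the derivative $\psi'$ in the first argument is bounded and continuous. For every admissible state and every regular function $\Phi$ of $n$ replicas,
\be\label{ibp}
\begin{split}
&\Big\langle\Phi\Big[(v,g^\sharp(J)\sigma^b)-\overline{\psi'}\,R_{ab}^{\lambda gf^\flat}\Big]\Big\rangle'\\
&\qquad=\beta\Big\langle\Phi\Big[\sum_{l\le n}(v,\sigma^l)R^{\lambda g}_{bl}-n(v,\sigma^{n+1})R^{\lambda g}_{b,n+1}\Big]\Big\rangle'+o(1).
\end{split}
\ee
\end{lemma}
\Proof
Put $u=W^Tg(J)\sigma^b$ and $V=vu^T/N$. Then $\sum_{i,\mu}W_{i\mu}V_{i\mu}=(v,Jg(J)\sigma^b)$ and $\|V\|\le C(1+\|W\|)^C$. Write $\partial_{i\mu}$ for the derivative in $W_{i\mu}$, which has variance $1/N$. Gaussian integration by parts gives
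\begin{multline*}
\langle\Phi\,(v,Jg(J)\sigma^b)\rangle'=\frac1{N^2}\Big\langle\Phi\sum_{i,\mu}\big(v_i\partial_{i\mu}u_\mu+u_\mu\partial_{i\mu}v_i\big)\Big\rangle'+\frac1N\langle d\Phi[V]\rangle'\\
+\frac1N\Big\langle\Phi\Big[\sum_{l\le n}dH'(\sigma^l)[V]-n\,dH'(\sigma^{n+1})[V]\Big]\Big\rangle'.
\end{multline*}
By (\ref{regular}), the term with $d\Phi$ is $O(1/N)$ and the contribution of $\Theta$ is $O(|\epsilon_N|)$. Since $N^{-1}dH(\sigma^l)[V]=\beta(v,\sigma^l)R^{\lambda g}_{bl}$, the last line gives the right side of (\ref{ibp}).

For the remaining two sums we use $\partial_{i\mu}J=e_iW_\mu^T+W_\mu e_i^T$, where $W_\mu$ is a column of $W$ and $e_i$ is a basis vector. If $g=\lambda^j$, then
$$
\sum_\mu\partial_{i\mu}u_\mu=(k+j)(J^j\sigma^b)_i+\sum_{s+t=j-1}\mathrm{tr}(J^{s+1})\,(J^t\sigma^b)_i .
$$
By linearity the first sum contributes $(v,(\lambda g-g^\sharp)(J)\sigma^b)+o(1)$. Likewise
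$$
\sum_\mu u_\mu\partial_{i\mu}(J^j\sigma^a)_i=\sum_{s+t=j-1}\Big[N(J^s)_{ii}\,(Wu,J^t\sigma^a)+(J^sWu)_i(J^t\sigma^a)_i\Big].
$$
Multiply by $\psi'_i/N^2$ and sum over $i$. The second term gives $O(1/N)$, by the Cauchy-Schwarz inequality. By orthogonal invariance, $N^{-1}\sum_i|(J^s)_{ii}-\int\lambda^sd\nu|\to0$ with all moments. So the second sum contributes $\overline{\psi'}\,(Wu,f^\flat(J)\sigma^a)+o(1)$, and $Wu=Jg(J)\sigma^b$. $\Box$

\bigskip

For two symmetric arrays and $a,b\le n$ we write
$$
(X\star_nY)_{ab}=\sum_{l\le n}X_{al}Y_{bl}-n\,\EE[X_{a,n+1}Y_{b,n+1}\mid\F_n].
$$
This is the matrix product of the replica method.

\begin{theorem}\label{algebra}
In every admissible limit, the assignment $A[\widehat f\,]=\beta R^f$ extends to a linear map $F\mapsto A[F]$ on $\mathcal C$, with each entry continuous from $\mathcal C$ to $L^2$. For $F,G\in\mathcal C$ and $a,b\le n$,
\begin{gather}
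A[FG]_{ab}=(A[F]\star_nA[G])_{ab},\label{star}\\
A[F]_{aa}=U_F(1),\qquad\EE\,A[F]_{12}^2=\int U_F^2\,d\zeta.\label{L2}
\end{gather}
In particular $A[x]=\beta q$ and $A[w]=(\beta/\alpha)R^\lambda$.
\end{theorem}
\Proof
Take $\psi=y$ in (\ref{ibp}), and let $\Phi$ range over smooth compactly supported functions of the spectral overlaps of $n$ replicas. By Lemma \ref{poly} this gives (\ref{star}) for $F\in\mathbb Rx+\mathcal E_0$ and $G\in\mathcal E_0$. Theorem \ref{diagonal} gives the diagonal. The case $n=1$ of (\ref{star}), together with (\ref{Ucov}), gives (\ref{L2}) for $F\in\mathcal E_0$.

The algebra $\mathcal E_0$ is dense in $\mathcal C$, and $\sup|U_F|\le\beta\sup|F'|$. So the restriction of $A$ to $\mathcal E_0$ has a continuous extension $\widetilde A$ to $\mathcal C$, which satisfies (\ref{star}) and (\ref{L2}).

It remains to check that $\widetilde A[x]=A[x]$. Let $w_c=w(x_c)$ and
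$$
G_j=-w\Big(\frac{w_c-w}{w_c+1}\Big)^j\in\mathcal E_0 .
$$
Then $G_j\to0$ in $\mathcal C$. The polynomial $G_j-1$ is divisible by $1+w$, and $x(1+w)=w$, so $xG_j-x\in\mathcal E_0$. Therefore
$$
A[x]-\widetilde A[x]=A[xG_j]-\widetilde A[xG_j]=\beta q\star_nA[G_j]-\widetilde A[xG_j].
$$
Since $q$ is bounded, both terms on the right tend to zero in $L^2$. $\Box$

\bigskip

These relations are easy to solve when the Ghirlanda-Guerra identities are already known.

\begin{lemma}\label{hier}
In an admissible limit, let $Q=|q|$. Suppose that $Q$ satisfies (\ref{GG}) and $Q_{12}\ge Q_{13}\wedge Q_{23}$. Let $\zeta'$ be the law of $Q_{12}$, and define $U^{\zeta'}_F$ as $U_F$, with $\zeta'$ in place of $\zeta$. For polynomials $F,G$ in $x$ vanishing at zero,
$$
\big(U^{\zeta'}_F(Q)\star_nU^{\zeta'}_G(Q)\big)_{1n}=U^{\zeta'}_{FG}(Q_{1n})\qquad(n=1,2).
$$
\end{lemma}
\Proof
Let $Y^r_{ab}=1_{\{Q_{ab}>r\}}$ and $0\le r\le s<1$. Ultrametricity gives $Y^r_{13}Y^s_{23}=Y^r_{12}Y^s_{23}$. By (\ref{GG}),
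$$
(Y^r\star_2Y^s)_{12}=Y^s_{12}+Y^r_{12}-Y^r_{12}\big(\zeta'((s,1])+Y^s_{12}\big)=\zeta'([0,s])\,Y^r_{12}.
$$
The same value is obtained with the factors exchanged, and $(Y^r\star_1Y^s)_{11}=\zeta'([0,s])$. Now write $U(Q)=\int_0^1U'(r)Y^r\,dr$ for each factor, and use (\ref{Uprod}) for $\zeta'$. $\Box$

\begin{corollary}\label{perturbed}
If $q$ satisfies (\ref{GG}) in an admissible limit, then $q_{12}$ has law $\zeta$ and $A[F]_{12}=U_F(q_{12})$ for all $F\in\mathcal C$.
\end{corollary}
\Proof
By Theorem \ref{structure}, $q$ is nonnegative and ultrametric. Let $\zeta'$ be the law of $q_{12}$. Starting from $A[x]=\beta q$, eq.~(\ref{star}) and Lemma \ref{hier} give $A[x^j]_{ab}=U^{\zeta'}_{x^j}(q_{ab})$ for all $a,b$ and $j\ge1$. On the diagonal this says
$$
\int_0^1D^{j-1}\,dr=\int_0^1D_{\zeta'}^{j-1}\,dr\qquad(j\ge1).
$$
Two continuous nonincreasing functions with the same distribution coincide. Hence $D_{\zeta'}=D$ and $\zeta'=\zeta$. The formula for $A[F]$ follows by density of the polynomials. $\Box$

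\section{Properties of the large local fields}

Eq.~(\ref{star}) is quadratic in the spectral overlaps. In this section we obtain an identity for their absolute values. The idea is that, at the sites where a suitable field produced by $\sigma^1$ is very large, almost all the neurons of a second replica take the sign of the corresponding overlap.

\begin{proposition}\label{fields}
Let $g$ be a polynomial, $\ell_{ab}=R^{\lambda g}_{ab}$, and $\eta>0$. There is a regular function $\Theta=\Theta(W;\sigma^1)$ with the following property. For every admissible state, every $n\ge1$ and every regular function $\Phi$ of $n$ replicas with $|\Phi|\le1$,
\be\label{approxGG}
\limsup_N\Big|\Big\langle\Phi\Big[n|\ell_{1,n+1}|-\sum_{l=2}^n|\ell_{1l}|-\Theta\Big]\Big\rangle'\Big|\le(2n-1)\eta .
\ee
\end{proposition}
\Proof
Let $t$ be large and fixed. In this proof $C$ depends only on $\alpha,\beta,g$, while the terms $o(1)$ may also depend on $t$ and on the state. Put
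$$
y=g^\sharp(J)\sigma^1,\qquad\phi(s)=\frac1{1+e^{-t(s-t)}},
$$
and abbreviate $\phi(y),\phi'(y),\phi''(y)$ to $\phi,\phi',\phi''$.

On the event $\|J\|\le\lambda_++1$ we have $\overline{y^2}\le C$. Then half of the $y_i$ lie in a fixed interval, so $\overline{\phi'}\ge c_t$ for a constant $c_t>0$. Choose a bounded smooth positive function, with bounded derivative, that equals $1/s$ for $s\ge c_t$, and let $\kappa$ be its value at $\overline{\phi'}$. Then $\kappa$ is regular. The complement of our event contributes $o(1)$ to every average below, so we may compute as if $\|J\|\le\lambda_++1$ and $\kappa\overline{\phi'}=1$. Define
$$
M_l=\kappa\,(\phi',\sigma^l)\in[-1,1].
$$
In the first three steps we prove that
\be\label{sign}
\limsup_N\big\langle\big|\,|\ell_{12}|-M_2\ell_{12}\big|\big\rangle'\le C/t .
\ee
Lemma \ref{parts} is always applied with $a=1$ and $f=g^\sharp$, so that $f^\flat=g$.

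\smallskip\noindent\emph{Step 1.} Use (\ref{ibp}) with $n=b=1$, $\psi=\phi$ and $\Phi=\kappa$. Since $|(\phi,\sigma^l)|\le\overline\phi$, we get
$$
\langle\kappa\,\overline{y\phi}\rangle'\le C+C\langle\kappa\overline\phi\rangle'+o(1).
$$
For $s\le t$ we have $\phi'(s)\ge t\phi(s)/2$. Thus $t\phi\le2\phi'+y_+\phi$ at every site. As $\phi$ is increasing, Chebyshev's sum inequality gives $\overline{y_-\phi}\le\overline{y_-}\;\overline\phi\le C\overline\phi$. Altogether $t\langle\kappa\overline\phi\rangle'\le C+C\langle\kappa\overline\phi\rangle'+o(1)$, and for large $t$
\be\label{small}
\limsup_N\langle\kappa\overline\phi\rangle'\le C/t .
\ee

\noindent\emph{Step 2.} We bound the contribution of neurons that oppose their own field. Put $d_i(\sigma)=(\sigma_i(J\sigma)_i)_-$. For every $W$ and every $v\in[0,1]^N$,
\be\label{bath}
\omega\big(e^{\beta\sum_iv_id_i(\sigma)}\big)\le\omega\big(e^{\sum_iv_i(\sigma_ih_i)_-}\big)\le e^{\sum_iv_i},\qquad h=\sqrt\beta\,Wz .
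\ee
The first inequality is Jensen's, because $h$ has conditional mean $\beta J\sigma$ given $\sigma$. For the second, condition on $z$. The neurons become independent, and site $i$ contributes a factor of at most $1+e^{-2|h_i|}(e^{v_i|h_i|}-1)\le1+v_i$.

Apply (\ref{bath}) to the second replica with $v=\phi$. For $\delta>0$, the event $\beta(\phi,d(\sigma^2))>\overline\phi+\delta$ has $\omega^{\otimes2}$-probability at most $e^{-\delta N}$. By (\ref{compare}) its probability vanishes under $\langle\cdot\rangle'$ too. Since $\kappa$ is bounded and $(\phi,d(\sigma^2))\le\|J\|$,
\be\label{wrong}
\beta\langle\kappa\,(\phi,d(\sigma^2))\rangle'\le\langle\kappa\overline\phi\rangle'+o(1).
\ee

\noindent\emph{Step 3.} Fix $\varepsilon=\pm1$. Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,0]$ and one on $[1/t,\infty)$. Use (\ref{ibp}) with $n=b=2$, with the constant polynomial $1$ in the role of the lemma's $g$, and with
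$$
v_i=\phi(y_i)\,1_{\{\sigma^2_i=-\varepsilon\}},\qquad\Phi=\varepsilon\kappa\,\chi(\varepsilon\ell_{12}).
$$
Here $1^\sharp=\lambda-\alpha$, $R_{12}^{\lambda f^\flat}=\ell_{12}$ and $\kappa\overline{\psi'}=(1-\varepsilon M_2)/2$. The right side of (\ref{ibp}) is at most $C\langle\kappa\overline\phi\rangle'+o(1)$ in absolute value. Since $\sigma_i^2=-\varepsilon$ wherever $v_i\ne0$,
$$
\varepsilon\,(v,(J-\alpha)\sigma^2)\le(\phi,d(\sigma^2))+\alpha\overline\phi .
$$
With (\ref{small}) and (\ref{wrong}) we obtain
$$
\limsup_N\big\langle\chi(\varepsilon\ell_{12})\,(|\ell_{12}|-M_2\ell_{12})\big\rangle'\le C/t .
$$
The difference $|\ell_{12}|-M_2\ell_{12}$ is nonnegative, and it is at most $2/t$ when $|\ell_{12}|\le1/t$. Summing over $\varepsilon$ proves (\ref{sign}).

\smallskip\noindent\emph{Step 4.} Define the regular function
$$
\Theta=M_1\ell_{11}-\frac\kappa\beta\Big(\overline{y\phi'}-\overline{\phi''}\,R_{11}^{\lambda g^2}\Big).
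$$
Eq.~(\ref{ibp}) with $b=1$, $\psi=\phi'$ and test function $\kappa\Phi$ reads
$$
\Big\langle\Phi\Big[nM_{n+1}\ell_{1,n+1}-\sum_{l=2}^nM_l\ell_{1l}-\Theta\Big]\Big\rangle'=o(1).
$$
By (\ref{sign}) and the symmetry of the replicas, (\ref{approxGG}) follows once $C/t\le\eta$. $\Box$

\bigskip

The bound in (\ref{approxGG}) is the same for all admissible states, including those tilted by $\Theta$ itself. We use this to show that $\Theta$ is nearly constant.

\begin{theorem}\label{absolute}
In every admissible limit, for all $F\in\mathcal C$ and $n\ge1$,
\be\label{L1}
n\,\EE\big[\,|A[F]_{1,n+1}|\;\big|\;\F_n\big]=\int|U_F|\,d\zeta+\sum_{l=2}^n|A[F]_{1l}| .
\ee
\end{theorem}
\Proof
By continuity we may take $F=\widehat{\lambda g}\in\mathcal E_0$, so that $A[F]=\beta\ell$. Put $\theta=\beta^{-1}\int|U_F|\,d\zeta$. Fix $\eta>0$ and take $\Theta$ from Proposition \ref{fields}. Let $\omega'$ be the given admissible state. It is enough to prove
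\be\label{conc}
\limsup_N\langle|\Theta-\theta|\rangle'\le2\eta ,
\ee
because we can then insert (\ref{conc}) in (\ref{approxGG}) and let $\eta\to0$.

With $\Delta_N$ as in (\ref{compare}), put $\tilde\epsilon_N=N^{-1/12}+(\E\Delta_N/N)^{1/2}$ and $s_N=N^{1/3}$. Consider the auxiliary Hamiltonian
$$
H''=H+\tilde\epsilon_NN\Theta+\widetilde\Gamma_N,\qquad\widetilde\Gamma_N=s_N\sum_{j\ge1}2^{-j}c_jX_j .
$$
Here $c_j\in[0,3]$, and the $X_j$ are independent centered Gaussian fields, independent of $W$, with covariances $(q_{12})^j$. Since $\E\max_\sigma|\widetilde\Gamma_N|\le Cs_N\sqrt N=o(\tilde\epsilon_NN)$, this state is admissible. We write $Z''$ for its partition function and $\langle\cdot\rangle''$ for its average. By (\ref{regular}), $|\nabla_\xi\ln Z''|^2\le CN(1+\|W\|)^C$. The Gaussian Poincar\'e inequality therefore gives $\mathrm{Var}\ln Z''\le CN$, uniformly in $(c_j)$.

We now use the standard estimate for this perturbation \cite[Theorem 3.3]{book}, which holds for any Hamiltonian independent of the $X_j$. If $\E|\ln Z''-\E\ln Z''|\le v_N$ for all $(c_j)$, and $v_N<4^{-j}s_N^2$, then
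$$
\int_1^2\big\langle|X_j-\langle X_j\rangle''|\big\rangle''\,dc_j\le C(1+\sqrt{v_N}).
$$
In our case $v_N=O(\sqrt N)$ and the right side is $o(s_N)$. By averaging, we can choose deterministic $c_j\in[1,2]$, depending on $N$, such that $\langle|X_j-\langle X_j\rangle''|\rangle''=o(s_N)$ for every $j$. For any bounded function $\Phi$ of $W$ and $n$ replicas, integration by parts gives
$$
\langle\Phi X_j(\sigma^1)\rangle''=s_N2^{-j}c_j\Big\langle\Phi\Big[\sum_{l\le n}(q_{1l})^j-n(q_{1,n+1})^j\Big]\Big\rangle''.
$$
Comparing with the case $\Phi=1$, we see that $q$ satisfies (\ref{GG}) relative to $(\F_n)$ in every limit of the auxiliary state. Corollary \ref{perturbed} then gives $\langle|\ell_{12}|\rangle''\to\theta$. By (\ref{approxGG}) with $n=1$ and $\Phi=1$, we get $\limsup_N\langle\Theta\rangle''\le\theta+\eta$.

Let $Y_N=\ln\omega(e^{\tilde\epsilon_NN\Theta})$. Adding $\widetilde\Gamma_N$ to $H$ changes $Y_N$ by at most $2\max|\widetilde\Gamma_N|$. Convexity in the coefficient of $\Theta$ therefore yields
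$$
\E Y_N\le\tilde\epsilon_NN\langle\Theta\rangle''+2\,\E\max_\sigma|\widetilde\Gamma_N|\le\tilde\epsilon_NN(\theta+\eta+o(1)).
$$
As before, $\mathrm{Var}\,Y_N\le CN$. So $Y_N-\E Y_N$ and $\Delta_N$ are both $o(\tilde\epsilon_NN)$ in probability. By (\ref{compare}) and Markov's inequality,
$$
\omega'(\Theta>\theta+2\eta)\le\exp\big(2\Delta_N+Y_N-\tilde\epsilon_NN(\theta+2\eta)\big)\to0
$$
in probability. The same argument with $-\Theta$ bounds the lower tail. Since $\Theta$ has bounded moments, (\ref{conc}) follows. $\Box$

\section{Constraints}

We now know both the $L^1$ norm and the $L^2$ norm of every $A[F]_{12}$. We first show that this locks all the spectral overlaps to the neural one.

\begin{proposition}\label{locking}
In every admissible limit, $|q_{12}|$ has law $\zeta$, and $A[F]_{ab}=U_F(q_{ab})$ for all $F\in\mathcal C$.
\end{proposition}
\Proof
Let $\mathcal H$ be the space of functions in $L^2(\zeta)$ that vanish at zero, and let $q_0=\min\mathrm{supp}\,\zeta$. The function $D$ is constant on $[0,q_0]$ and strictly decreasing on $[q_0,1]$. So $U_F'$ can be any continuous function on $[0,1]$ that is constant on $[0,q_0]$, and the $U_F$ are dense in $\mathcal H$. By (\ref{L2}) and the case $n=1$ of (\ref{L1}), the map $U_F\mapsto A[F]_{12}$ extends to a linear map $T$ on $\mathcal H$ with
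\be\label{iso}
\EE(TU)^2=\int U^2\,d\zeta,\qquad\EE|TU|=\int|U|\,d\zeta .
\ee
It sends the identity function to $q_{12}$. If $U_1U_2=0$, then
$$
2\,\EE\max(|TU_1|,|TU_2|)=\EE|TU_1+TU_2|+\EE|TU_1-TU_2|=2\,\EE|TU_1|+2\,\EE|TU_2|,
$$
so that $TU_1\cdot TU_2=0$.

Put $\tau=T1_{(0,1]}$. We claim that $\tau\in\{0,\pm1\}$. By (\ref{iso}), $\EE\tau^2=\EE|\tau|=1-\zeta(\{0\})$. If $\zeta(\{0\})=0$, then $\EE(|\tau|-1)^2=0$ and the claim holds. Suppose that $\zeta(\{0\})>0$. It is then enough to show that $|\tau|\le1$.

By (\ref{star}) and induction, each array $A[x^j]$ is bounded. Consider the formal power series
$$
K(t)=\sum_{j\ge0}t^jA[x^{j+1}].
$$
Let $K_n$ be its restriction to the first $n$ replicas, $P_n=\det K_n$, and $u=(K_{a,n+1})_{a\le n}$. All diagonal entries of $K$ equal the deterministic series $K_{11}$. Coefficient by coefficient, (\ref{star}) says that $n\,\EE[uu^T\mid\F_n]=K_n^2-K_n'$, where the prime is $d/dt$. Since $P_{n+1}=K_{11}P_n-u^T\mathrm{adj}(K_n)u$,
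$$
n\,\EE[P_{n+1}\mid\F_n]=nK_{11}P_n-\mathrm{tr}\big(\mathrm{adj}(K_n)K_n^2\big)+\mathrm{tr}\big(\mathrm{adj}(K_n)K_n'\big)=P_n'.
$$
We have $P_n(0)\ge0$ for every $n$, because $q$ is positive semidefinite. By induction on the order, all the coefficients of all the $P_n$ are nonnegative.

Let $\rho=\beta D(0)>0$. By (\ref{L2}), the entries of $A[x^{j+1}]$ have $L^2$ norm at most $\beta(j+1)\rho^j$. For $0\le t<1/\rho$ the series thus converges absolutely, almost surely and in $L^2$, and
$$
K_{12}(t)=TV_t,\qquad K_{11}(t)=V_t(1),\qquad V_t(q)=\int_0^q\frac{\beta\,dr}{(1-t\beta D(r))^2}.
$$
From $P_2(t)\ge0$ we get $|TV_t|\le V_t(1)$. Let $t\uparrow1/\rho$. Then $V_t(1)\to\infty$, because $D(0)-D(r)\le r$. For $q>0$ the difference $V_t(1)-V_t(q)$ stays bounded, because $D(q)<D(0)$. So $V_t/V_t(1)\to1_{(0,1]}$ boundedly, which gives $|\tau|\le1$ and proves the claim.

Finally, let $\tau_i=T1_{((i-1)/M,\,i/M]}$ for $1\le i\le M$. At most one $\tau_i$ is nonzero and their sum is $\tau$, so each lies in $\{0,\pm1\}$. For every odd continuous $U$ we therefore have
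$$
\sum_iU(i/M)\,\tau_i=U\Big(\sum_i(i/M)\,\tau_i\Big).
$$
Letting $M\to\infty$ gives $TU=U(q_{12})$. By (\ref{iso}), $|q_{12}|$ has law $\zeta$. The diagonal entries are given by (\ref{L2}). $\Box$

\bigskip

We can now state the main result. Put
\be\label{Ldef}
L(q)=U_w(q)=\int_0^q\frac{\beta\,dr}{(1-\beta D(|r|))^2},\qquad-1\le q\le1 .
\ee

\begin{theorem}\label{main}
For the unperturbed network with Gaussian patterns and zero external field, the following holds for every $\alpha>0$ and every $\beta>0$, as $N\to\infty$ with $k/N\to\alpha$.

\smallskip\noindent
(i) The functional (\ref{functional}) has a unique minimizer. It is the measure $\zeta$ of (\ref{zeta}), and $\beta\int(1-q)\,d\zeta\le1/(1+\sqrt\alpha)$.

\smallskip\noindent
(ii) Let $Q$ be the overlap array of the Ruelle probability cascade with parameter $\zeta$, with $Q_{aa}=1$. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent fair signs, independent of $Q$. Under $\langle\cdot\rangle$,
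\be\label{limit}
(q_{ab},\,p_{ab})_{a,b\ge1}\longrightarrow\big(\varepsilon_a\varepsilon_bQ_{ab},\;\delta_{ab}+\varepsilon_a\varepsilon_bL(Q_{ab})\big)_{a,b\ge1}
\ee
in law and with all moments.

\smallskip\noindent
(iii) Let $n\ge2$. Let $\Phi$ be a continuous function of $(q_{ab},p_{ab})_{a,b\le n}$, and $\psi$ a continuous function with $\psi(-q,-p)=\psi(q,p)$, both of polynomial growth. With $\psi_{ab}=\psi(q_{ab},p_{ab})$,
\be\label{fullGG}
\lim_N\langle\Phi\,\psi_{1,n+1}\rangle=\lim_N\Big(\frac1n\langle\Phi\rangle\langle\psi_{12}\rangle+\frac1n\sum_{l=2}^n\langle\Phi\,\psi_{1l}\rangle\Big).
\ee
\end{theorem}
\Proof
We first prove (ii) and (iii) for the measure $\zeta$ of (\ref{zeta}), and then deduce (i).

\smallskip\noindent\emph{The identities.} Take any subsequential limit for the state $\omega$. By Proposition \ref{locking}, eq.~(\ref{L1}) is the identity (\ref{GG}) for the array $|q|$, tested against $|U_F|$. By density it holds against $|U|$ for every $U\in\mathcal H$, and it is trivial for constants. So $|q|$ satisfies (\ref{GG}).

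The array $(q_{ab}^2)$ is positive semidefinite and satisfies (\ref{GG}) as well, so it is ultrametric by Theorem \ref{structure}. Then $|q|$ is nonnegative and ultrametric, hence positive semidefinite. By the same theorem it has the law of $Q$.

\smallskip\noindent\emph{The signs.} Eq.~(\ref{star}) with Proposition \ref{locking} gives the first of the following equations, and Lemma \ref{hier} gives the second:
\begin{align*}
U_{x^2}(q_{12})&=2\beta^2\big(q_{12}-\EE[q_{13}q_{23}\mid\F_2]\big),\\
U_{x^2}(|q_{12}|)&=2\beta^2\big(|q_{12}|-\EE[\,|q_{13}q_{23}|\mid\F_2]\big).
\end{align*}
As $U_{x^2}$ is odd, $\EE[\,|q_{13}q_{23}|-\mathrm{sgn}(q_{12})q_{13}q_{23}]=0$. Hence $q_{12}q_{13}q_{23}\ge0$ almost surely. By ultrametricity, $q_{ab}\ne0$ is an equivalence relation. Let $\eta_a$ be the sign of the overlap of $a$ with the first replica of its class. Then $q_{ab}=\eta_a\eta_b|q_{ab}|$.

The state $\omega$ is invariant under $(\sigma,z)\mapsto(-\sigma,-z)$, so multiplying the replicas by independent fair signs preserves the law of $q$. Thus $q$ has the law of $(\varepsilon_a\varepsilon_bQ_{ab})$. By (\ref{pR}) and Proposition \ref{locking}, $p_{ab}=\delta_{ab}+A[w]_{ab}=\delta_{ab}+L(q_{ab})$.

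All subsequential limits coincide and all moments are bounded, which proves (ii). In the limit $\psi_{ab}$ is a function of $|q_{ab}|$ for $a\ne b$, and $\Phi$ is $\F_n$-measurable. So (iii) follows from (\ref{GG}).

\smallskip\noindent\emph{The minimizer.} Suppose that $r_c>0$. Then $r_c<1$, and $\zeta$ is supported on $[r_c,1]$. It has an atom of mass $m(r_c)>0$ at $r_c$, since $D_{\zeta^\circ}(0)>D_{\zeta^\circ}(r_c)$. If $n$ replicas have all their mutual absolute overlaps equal to $r_c$, then (\ref{GG}) and a union bound show that the next replica preserves this property with probability at least $m(r_c)$. So for every $n$ the event $\{q_{ab}=r_c\text{ for all }a<b\le n\}$ has positive probability in the limit.

On $[0,r_c]$ we have $\beta D=x_c$. On that event, therefore,
$$
R^\lambda_{ab}=\frac\alpha\beta L(r_c)=\frac{\alpha r_c}{(1-x_c)^2}=\lambda_+q_{ab}\qquad(a\ne b).
$$
The vector $v=n^{-1}\sum_{a\le n}\sigma^a\in[-1,1]^N$ then satisfies, in the limit, $(v,v)>r_c$ and $\lambda_+(v,v)-(v,Jv)\le\lambda_+/n$. Let $\mathcal K$ be the set of unit vectors $u\in\mathbb R^N$ with $\max_i|u_i|\le(r_cN)^{-1/2}$. Normalizing $v$, we find that for every $n$
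\be\label{edge}
\liminf_N\mathbb P\Big(\max_{u\in\mathcal K}|W^Tu|^2\ge\lambda_+\Big(1-\frac2{nr_c}\Big)\Big)>0 .
\ee

On the other hand, let $\gamma$ be standard Gaussian in $\mathbb R^N$. The Sudakov-Fernique inequality, applied as in \cite[Section 7.3]{hdp}, gives
$$
\E\max_{u\in\mathcal K}|W^Tu|\le\sqrt{k/N}+N^{-1/2}\,\E\max_{u\in\mathcal K}\gamma\cdot u .
$$
For $u\in\mathcal K$,
$$
\frac{2\gamma\cdot u}{\sqrt N}=1+\frac{|\gamma|^2}N-\Big|\frac\gamma{\sqrt N}-u\Big|^2\le1+\frac{|\gamma|^2}N-\frac1N\sum_i\big(|\gamma_i|-r_c^{-1/2}\big)_+^2 .
$$
Hence $\limsup_N\E\max_{\mathcal K}|W^Tu|<\sqrt\alpha+1=\sqrt{\lambda_+}$. The maximum has variance at most $1/N$, so this contradicts (\ref{edge}) for large $n$.

Thus $r_c=0$, that is, $\zeta^\circ=\zeta$ and $\beta D(0)\le x_c$. The minimizer $\zeta^\circ$ was arbitrary, and by (ii) it is the limiting law of $|q_{12}|$. So it is unique. $\Box$

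\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, the following holds in the thermodynamic limit, for every $\alpha,\beta>0$.

\smallskip\noindent
(a) For every $\psi$ as in (iii),
$$
\langle\psi_{12}\psi_{23}\rangle=\tfrac12\langle\psi_{12}^2\rangle+\tfrac12\langle\psi_{12}\rangle^2,\qquad
\langle\psi_{12}\psi_{34}\rangle=\tfrac13\langle\psi_{12}^2\rangle+\tfrac23\langle\psi_{12}\rangle^2 .
$$
The choice $\psi=qp$ gives (\ref{BG}).

\smallskip\noindent
(b) Almost surely, $p_{12}=L(q_{12})$, $|q_{12}|\ge|q_{13}|\wedge|q_{23}|$ and $|p_{12}|\ge|p_{13}|\wedge|p_{23}|$.

\smallskip\noindent
(c) The self-overlap $p_{11}$ equals the constant $1+L(1)$.
\end{corollary}
\Proof
The first identity in (a) is (\ref{fullGG}) with $n=2$ and $\Phi=\psi_{12}$, after relabeling. The case $n=3$, $\Phi=\psi_{23}$ gives $3\langle\psi_{12}\psi_{34}\rangle=\langle\psi_{12}\rangle^2+2\langle\psi_{12}\psi_{23}\rangle$, and hence the second. Parts (b) and (c) follow from (\ref{limit}), since $L$ is odd and increasing. $\Box$

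\bigskip

When $\beta>1/(1+\sqrt\alpha)$, part (i) of the theorem shows that $\zeta\ne\delta_0$. In this region the evenness of $\psi$ cannot be dropped. For $n=2$, $\Phi=q_{12}$ and $\psi=q$, the left side of (\ref{fullGG}) vanishes by symmetry, while the right side is $\frac12\int q^2d\zeta>0$.

\section{Summary}

Starting from the pressure formula of \cite{oai}, we found the limiting joint law of the two overlaps of the analogical network at zero field, for all positive values of the load and of the noise. The relations of \cite{bg} belong to a complete family of Ghirlanda-Guerra identities for even functions, which the unperturbed Boltzmann state satisfies. The two parties share one ultrametric tree, and a single measure $\zeta$ describes both through (\ref{lockintro}). If a point mass at $q$ is substituted for $\zeta$, that formula becomes $p_{12}=\beta q/(1-\beta(1-q))^2$, the replica symmetric relation of \cite{ags}.

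We have not studied the support of $\zeta$. We have also not treated external fields or binary patterns. For binary patterns the synaptic matrix is not orthogonally invariant, so the proofs of Section 3 do not apply.

\end{document}
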